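# A Sharp Catalan Bound for the Space of Minimal I-MAPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-based methods for learning Bayesian networks work with minimal I-MAPs, one for each order of the variables. Different orders may give the same graph, and we ask how small the resulting space can be. We prove that a regular Gaussian distribution on $p$ variables that does not split into two independent parts has at least $\frac{1}{p+1}\binom{2p}{p}$ minimal I-MAPs. Equality holds exactly when the dependence structure is a path. No faithfulness assumption is needed, and the result extends to every connected gaussoid. For Gaussians we also show that the associated polytope has at least as many faces as the associahedron in every dimension. This carries the face-number bound of Buchstaber and Volodin from undirected graphs to all DAG associahedra and to all irreducible covariance matrices. In the other direction, only $e^{O(p)}$ minimal I-MAPs have $O(p)$ edges.

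## 1. Introduction

The number of directed acyclic graphs (DAGs) on $p$ nodes is $2^{\Theta(p^2)}$, so structure learning methods often work in a smaller space. One choice assigns to each order of the variables its *minimal I-MAP*, the sparsest DAG that respects the order and represents the distribution. Raskutti and Uhler (2018) optimize over these graphs exhaustively, and Solus et al. (2021) search them greedily. Agrawal, Broderick and Uhler (2018) restrict the Bayesian posterior to them and sample with *minimal I-MAP MCMC*.

Agrawal et al. describe their reduced space as being in "near one-to-one correspondence" with the $p!$ permutations. This raises a basic question: how far from one-to-one can the correspondence be? Independent variables have a single minimal I-MAP, so the question concerns distributions that do not split into independent parts. For distributions faithful to an undirected graph, the answer follows from work on graph associahedra (Buchstaber and Volodin, 2010). Colliders and violations of faithfulness create further independences, which merge further orders. We know of no sharp bound that allows either.

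We show that the minimum is the Catalan number
$$\mathrm{Cat}_p=\frac1{p+1}\binom{2p}{p}\sim\frac{4^p}{\sqrt{\pi}\,p^{3/2}},$$
and we find all models that attain it. The proof studies the ways of removing one variable, by conditioning or by marginalizing, that keep a model connected. These removals can be organized like the corners of a convex polygon, which lets us compare minimal I-MAPs with triangulations.

Section 2 fixes notation and reviews earlier work. Section 3 gives the lower bound, its equality cases, and a version with prior constraints. Section 4 treats faces and parent sets in the Gaussian setting. Section 5 bounds the number of sparse minimal I-MAPs from above, and Section 6 gives examples. Proofs are in Appendix B.

## 2. Preliminaries and Related Work

### 2.1 Independence Models and Minimal I-MAPs

Let $V$ be a set of $p$ nodes. We write unions by juxtaposition and omit braces around singletons. An *independence model* $M$ is a set of statements $A\perp B\mid S$ about disjoint subsets of $V$. It contains all statements with $A=\emptyset$, is symmetric in $A$ and $B$, and satisfies:

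- *decomposition and weak union:* $A\perp BC\mid S$ implies $A\perp B\mid S$ and $A\perp B\mid SC$;
- *contraction:* $A\perp B\mid S$ and $A\perp C\mid SB$ imply $A\perp BC\mid S$.

The conditional independence (CI) relations of any distribution form such a model. For $j\notin S$, put
$$\mathrm{pa}(j\mid S)=\{i\in S:\ i\not\perp j\mid S\setminus i\}.$$
For an order $\pi$ of $V$, the *minimal I-MAP* $G_\pi$ gives each node $j$ the parents $\mathrm{pa}(j\mid S)$, where $S$ is the set of predecessors of $j$. Our object of study is
$$\mathcal G(M)=\{G_\pi:\ \pi\text{ is an order of }V\}.$$
This is the space $\hat{\mathcal G}$ of Agrawal et al. when their CI tests make no errors.

The *covariance graph* $\Gamma^-$ joins $i$ and $j$ when $i\not\perp j$. The *concentration graph* $\Gamma^+$ joins them when $i\not\perp j\mid V\setminus ij$.

A node $y$ defines two *minors* on $V\setminus y$. The marginal $M\setminus y$ consists of the statements that do not involve $y$. The conditional $M/y$ contains $A\perp B\mid S$ exactly when $M$ contains $A\perp B\mid Sy$.

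### 2.2 Polytopes from Independence Models

Morton et al. (2009) identified independence models with coarsenings of the normal fan of the permutohedron. For an undirected graphical model, the coarsening is the normal fan of a *graph associahedron*. Mohammadi et al. (2018) showed that a Gaussian with positive definite covariance $\Sigma$ gives the polytope
$$P_\Sigma=\Big\{z\in\mathbb R^V:\ \sum_{i\in S}z_i\le\log\det\Sigma_{S,S}\ \text{ for all }S\subseteq V,\text{ with equality for }S=V\Big\}.$$
If the Gaussian is faithful to a DAG, then $P_\Sigma$ is a *DAG associahedron*, and its vertices correspond to the minimal I-MAPs.

The closest earlier result is that of Buchstaber and Volodin (2010), whose tree case was predicted by Postnikov et al. (2008). They prove that the path minimizes all face numbers among associahedra of connected graphs, and they prove the same for $\gamma$-vectors. Their argument truncates faces of simple polytopes. DAG associahedra need not be simple, and they can have fewer vertices than the associahedron of the moral graph (Mohammadi et al., 2018, Examples 3.4 and 3.5). The best general bound we know for $P_\Sigma$ is $2^{p-1}$ vertices, from the theorem of Blind and Blind (1990) on polytopes without triangular faces.

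Our extremal models use a known map from permutations to triangulations. It underlies Cambrian lattices and their polytopes (Reading, 2006; Hohlweg and Lange, 2007), and Pilaud (2013) extended it from signed paths to signed trees.

## 3. The Size of the Space of Minimal I-MAPs

We first state the conditions under which the lower bound holds.

**Assumptions 3.1.** The independence model $M$ satisfies:

(a) *Intersection:* $A\perp B\mid SC$ and $A\perp C\mid SB$ imply $A\perp BC\mid S$.

(b) *Composition:* $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp BC\mid S$.

(c) *Weak transitivity:* for nodes $i,j,k$, if $i\perp j\mid S$ and $i\perp j\mid Sk$, then $i\perp k\mid S$ or $j\perp k\mid S$.

(d) *Connectedness:* there is no partition of $V$ into nonempty sets $A,B$ with $A\perp B$.

Conditions (a)–(c) define a *gaussoid* (Lněnička and Matúš, 2007), and minors inherit them. They hold for every regular Gaussian distribution and for d-separation in every DAG. Appendix A discusses their role.

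Call a connected model a *signed path* if its nodes can be numbered $1,\dots,p$ so that, for each $1<m<p$,
$$[1,m-1]\perp[m+1,p]\mid m\qquad\text{or}\qquad[1,m-1]\perp[m+1,p].$$
In the second case we call $m$ a *collider*. Gaussian Markov chains and first-order moving averages are examples.

**Theorem 3.2.** *Under Assumptions 3.1,*
$$|\mathcal G(M)|\ \ge\ \mathrm{Cat}_p,$$
*with equality if and only if $M$ is a signed path. In particular, a distribution faithful to a connected DAG has at least $\mathrm{Cat}_p$ minimal I-MAPs, with equality if and only if the skeleton is a path.*

To describe the key lemma, give each node $x$ two *marks*, $x^-$ and $x^+$. A DAG *carries* $x^-$ if $x$ is a source, and it carries $x^+$ if $x$ is a sink. The *conflict graph* $\Lambda$ has the $2p$ marks as vertices. It consists of a copy of $\Gamma^-$ on the minus marks, a copy of $\Gamma^+$ on the plus marks, and all edges $x^-x^+$.

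Each mark $e$ has a minor $M_e$, namely $M_{y^-}=M/y$ and $M_{y^+}=M\setminus y$. We call $e$ an *ear* if $M_e$ is connected. Let $E^\pm$ be the set of nodes $y$ for which $y^\pm$ is an ear.

**Lemma 3.3.** *Let $p\ge2$, and let Assumptions 3.1 hold.*

1. *For each sign, the induced graph $\Gamma^\pm[E^\pm]$ is connected. Every node outside $E^\pm$ has at least two $\Gamma^\pm$-neighbors in $E^\pm$.*
2. *We have $E^-\cup E^+=V$ and $|E^-\cap E^+|\ge2$.*

*Hence there are at least $p+2$ ears, they induce a connected subgraph of $\Lambda$, and every other mark is adjacent to an ear.*

The identity $E^-\cup E^+=V$ is analogous to Tutte's (1966) theorem that each element of a connected matroid can be deleted or contracted without disconnecting it. Our count also needs the connectivity of the ears.

The induction proves a statement that is stronger than the lower bound in Theorem 3.2. Say that a DAG *avoids* a set of marks if it carries none of them.

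**Proposition 3.4.** *Under Assumptions 3.1, every set of $f\le p$ marks is avoided by at least*
$$b(p,f)=\frac{f+2}{p+1}\binom{2p-1-f}{p}$$
*minimal I-MAPs. The bound is sharp for all $p$ and $f$.*

Here $b(p,0)=\mathrm{Cat}_p$, $b(p,p-1)=1$ and $b(p,p)=0$.

The proposition has a direct meaning for structural priors. Avoiding a mark is a constraint of the form "$x$ has a parent" or "$x$ has a child". Any $p-1$ such constraints, true or false, are met by some minimal I-MAP.

## 4. Faces and Parent Sets in the Gaussian Setting

Let $\Sigma$ be positive definite. Its model is connected exactly when $\Sigma$ is *irreducible*, meaning that no reordering makes it block diagonal. In this setting marks can be replaced by arbitrary vectors, and the count extends to faces of every dimension.

**Theorem 4.1.** *If $\Sigma$ is irreducible and $0\le k\le p-1$, then $P_\Sigma$ has at least*
$$\frac1{p+1}\binom{p-1}{k}\binom{2p-k}{p}$$
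*faces of dimension $k$.*

These are the face numbers of the associahedron, so a Gaussian Markov chain attains all of them at once. Every DAG has a faithful Gaussian distribution, so the theorem covers the DAG associahedron of every connected DAG.

The proof also gives a statement in linear algebra. Apply the Gram–Schmidt process in all $p!$ orders to a basis with irreducible Gram matrix. Then at least $\mathrm{Cat}_p$ different orthonormal bases result, even when their orders and signs are ignored.

Decomposable scores are evaluated on *families*, that is, pairs consisting of a node and its parent set. The next result gives the least possible number of families in the reduced space.

**Proposition 4.2.** *If $\Sigma$ is irreducible, its minimal I-MAPs contain at least $\binom{p+2}{3}$ distinct families. Signed paths attain this bound.*

## 5. Sparse Minimal I-MAPs

Agrawal et al. weight a graph $G$ with $\|G\|$ edges by $e^{-\gamma\|G\|}$. The sparse part of $\mathcal G(M)$ therefore matters most, and it is always small.

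**Proposition 5.1.** *Under Assumption 3.1(a), a graph in $\mathcal G(M)$ is determined by the out-degrees of its nodes. Consequently, for $m\ge0$ and $\gamma>0$,*
$$|\{G\in\mathcal G(M):\|G\|\le m\}|\le\binom{m+p}{p}\le\big(e(1+m/p)\big)^p,$$
$$\sum_{G\in\mathcal G(M)}e^{-\gamma\|G\|}\le(1-e^{-\gamma})^{-p}.$$

This parallels the classical fact that out-degrees determine an acyclic orientation of a fixed graph. Here the skeleton is allowed to vary.

The first bound is tight up to a factor $e^{O(p)}$. Take $p/k$ independent groups of $k$ variables, with no CI relations inside a group. There are $(k!)^{p/k}\ge(k/e)^p$ minimal I-MAPs, and each has $p(k-1)/2$ edges.

Now suppose the correspondence with permutations is nearly one-to-one, in the weak sense that $|\mathcal G(M)|\ge p!/c^p$ for some $c\ge1$. Let $p\ge4e^2c$. By Proposition 5.1 and $p!\ge(p/e)^p$, all but a $2^{-p}$ fraction of the minimal I-MAPs have more than $p^2/(4e^2c)$ edges. So the correspondence can be nearly one-to-one only when almost all graphs in the space are dense.

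## 6. Examples

**Example 6.1 (Two trees).** Consider the star $2\to1,\dots,p\to1$, which Agrawal et al. use to illustrate their sampler. Leaves placed before node 1 are sources, and each later leaf has all its predecessors as parents. Minimal I-MAPs therefore correspond to the possible sequences of leaves after node 1. Their number is
$$\sum_{j=0}^{p-1}\frac{(p-1)!}{j!}=\lfloor e\,(p-1)!\rfloor.$$
For $p=10$ this is 986,410. Every orientation of the path has the same number of edges but only 16,796 minimal I-MAPs.

**Example 6.2 (Cancellation).** Let $J$ be the symmetric $4\times4$ matrix whose nonzero entries on or above the diagonal are $J_{12}=J_{23}=J_{34}=1$ and $J_{14}=-1$. Since $J^2=2I$, the matrix $\Sigma=I+J/2$ is positive definite, with inverse $2I-J$. Its only nontrivial CI relations are
$$1\perp3,\qquad 2\perp4,\qquad 1\perp3\mid\{2,4\},\qquad 2\perp4\mid\{1,3\}.$$
They merge two groups of four orders, which leaves 18 minimal I-MAPs. The concentration graph is a 4-cycle, and a distribution faithful to that graph has 20. Cancellation can thus shrink the space, but by Theorem 3.2 it cannot shrink it below $\mathrm{Cat}_4=14$.

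## 7. Concluding Remarks

A connected Gaussian model has between $\mathrm{Cat}_p$ and $p!$ minimal I-MAPs, and only signed paths reach the lower end. Even in the best case, listing this space takes $4^{p-o(p)}$ steps. By comparison, dynamic programming over subsets uses $2^p$ states (Koivisto and Sood, 2004).

Our bounds concern the size of the space under correct CI information. They do not bound mixing times, and erroneous test outcomes need not satisfy Assumptions 3.1. Two questions remain open here: the second smallest value of $|\mathcal G(M)|$, and whether the face bound holds for the fans of gaussoids with no Gaussian realization.

## A. Discussion of the Assumptions

**Connectedness.** If $V$ splits into independent parts, fact (I2) below shows that $\mathcal G(M)$ is the product of their spaces. A gaussoid with connected components of sizes $p_1,\dots,p_r$ therefore has at least $\prod_i\mathrm{Cat}_{p_i}$ minimal I-MAPs.

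**Composition.** For $p\ge3$, give $x\in\{\pm1\}^p$ the probability $2^{-p}(1+\frac12\prod_i x_i)$. A nontrivial CI statement holds exactly when it omits some variable. The model satisfies (a), (c) and (d). In each minimal I-MAP the last node has all others as parents, and there are no further edges. So there are only $p$ minimal I-MAPs.

**Weak transitivity.** For $1\le i<p$, let $(U_i,U_i')$ be independent pairs, each Gaussian with correlation $1/2$. Put $X_i=(U_{i-1}',U_i)$, omitting undefined coordinates. Then $A\perp B\mid S$ holds exactly when no $i\in A$ and $j\in B$ have $|i-j|=1$. The model satisfies (a), (b) and (d). Its minimal I-MAPs are the $2^{p-1}$ orientations of the path.

## B. Proofs

We use three standard facts (Verma and Pearl, 1988; Pearl, 1988, Chapter 3). The first two need only Assumption 3.1(a), and the third also needs (b).

**(I1)** We have $j\perp S\setminus\mathrm{pa}(j\mid S)\mid\mathrm{pa}(j\mid S)$. Every d-separation in a minimal I-MAP holds in $M$.

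**(I2)** If $T\subseteq S$ and $j\perp S\setminus T\mid T$, then $\mathrm{pa}(j\mid S)=\mathrm{pa}(j\mid T)$.

Indeed, weak union excludes the nodes of $S\setminus T$. For $i\in T$, both $j\perp i\mid T\setminus i$ and $j\perp i\mid S\setminus i$ are equivalent to $j\perp i\cup(S\setminus T)\mid T\setminus i$, by contraction and intersection respectively.

**(I3)** We have $A\perp B$ exactly when $\Gamma^-$ has no edge between $A$ and $B$. We have $A\perp B\mid V\setminus AB$ exactly when $\Gamma^+$ has no such edge.

By (I3), connectedness of $M$, of $\Gamma^-$ and of $\Gamma^+$ are equivalent. The concentration graph of $M/y$ is $\Gamma^+-y$, and the covariance graph of $M\setminus y$ is $\Gamma^--y$. Hence $E^-$ is the set of non-cut vertices of $\Gamma^+$, and $E^+$ is the set of non-cut vertices of $\Gamma^-$.

### B.1 Proof of Lemma 3.3

**Step 1.** We prove the following statement, and also its version with the signs exchanged.

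> $(*)$ If $a$ and $b$ lie in different components of $\Gamma^+-x$, then $ab\in\Gamma^-$ if and only if both $ax\in\Gamma^-$ and $bx\in\Gamma^-$.

By (I3), $a\perp b\mid x$. If $a\perp b$, weak transitivity gives $a\perp x$ or $b\perp x$. Conversely, if $a\perp x$, contraction gives $a\perp bx$ and hence $a\perp b$. The case $b\perp x$ is symmetric.

For the exchanged version, let $a,b$ lie in different components of $\Gamma^--x$, and put $R=V\setminus abx$. By (I3) and weak union, $a\perp b\mid R$.

- If $a\perp b\mid Rx$, weak transitivity gives, say, $a\perp x\mid R$. Composition gives $a\perp bx\mid R$, so $a\perp x\mid Rb$.
- If, say, $a\perp x\mid Rb$, contraction gives $a\perp bx\mid R$, so $a\perp b\mid Rx$.

The remaining steps use only $(*)$ and the connectedness of both graphs. It therefore suffices to treat one sign.

**Step 2.** Let $x$ be a cut vertex of $\Gamma^+$, and let $A$ be a component of $\Gamma^+-x$. We claim that $x$ has a $\Gamma^-$-neighbor in $A\cap E^-$. We use induction on $|A|$, over all such pairs $(x,A)$.

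Some edge of $\Gamma^-$ leaves $A$. Its endpoint $y\in A$ is a $\Gamma^-$-neighbor of $x$, either directly or by $(*)$. If $y\in E^-$, we are done.

Otherwise $y$ is a cut vertex of $\Gamma^+$. Since $V\setminus A$ is connected in $\Gamma^+$, some component $A'$ of $\Gamma^+-y$ lies inside $A\setminus y$. By induction, $y$ has a $\Gamma^-$-neighbor $z\in A'\cap E^-$. Applying $(*)$ at $y$ gives $xz\in\Gamma^-$, which proves the claim.

In particular, every $x\notin E^-$ has at least two $\Gamma^-$-neighbors in $E^-$.

**Step 3.** Join two nodes of $E^-$ by a walk in $\Gamma^-$ with as few visits outside $E^-$ as possible. Suppose it has consecutive nodes $u,x,v$ with $x\notin E^-$.

If $u$ and $v$ lie in different components of $\Gamma^+-x$, they are adjacent by $(*)$, and this visit to $x$ can be deleted. Otherwise, Step 2 gives a neighbor $z\in E^-$ of $x$ in another component. By $(*)$, $z$ is adjacent to both $u$ and $v$, so it can replace $x$. Both cases contradict minimality. This proves part 1.

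**Step 4.** A connected graph with at least two vertices has at least two non-cut vertices. Hence $|E^-|\ge2$, and $\Gamma^-[E^-]$ has at least two non-cut vertices.

Let $x$ be one of these, or any node outside $E^-$. By part 1, the set $E^-\setminus x$ is connected in $\Gamma^-$, and every other node of $V\setminus x$ has a neighbor in it. So $\Gamma^--x$ is connected and $x\in E^+$. This proves part 2.

Finally, there are $|E^-|+|E^+|\ge p+2$ ears. For $y\in E^-\cap E^+$, the edge $y^-y^+$ joins the minus ears to the plus ears. ∎

### B.2 A Recursion for Polygon Dissections

A *dissection* of a convex polygon is a set of noncrossing diagonals. For $0\le f\le p$, fix $f$ consecutive corners of a $(p+2)$-gon and put
$$B_{p,f}(t)=\sum t^{\,p-\text{number of cells}}.$$
The sum is over dissections in which every fixed corner is an endpoint of a diagonal. The coefficients are nonincreasing in $f$. Write $r_+=\max(r,0)$.

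**Lemma B.1.** *We have $B_{1,0}=1$ and $B_{p,p}=0$. For $p\ge2$ and $0\le f<p$,*
$$B_{p,f}=B_{p,f+1}+B_{p-1,(f-1)_+}+t\,B_{p-1,f}.\tag{1}$$

*Proof.* The value $B_{1,0}=1$ is clear. Let $f=p$, so that the two unfixed corners span a side $s$. A counted dissection would have a diagonal. Choose one that cuts off a smallest piece not containing $s$. The corners of that piece other than the ends of the diagonal are fixed and meet no diagonal. Hence $B_{p,p}=0$.

For (1), let $c$ be the corner after the fixed ones, or any corner if $f=0$. There are three cases.

- If $c$ meets a diagonal, the dissection is counted by $B_{p,f+1}$.
- If the two neighbors of $c$ are joined by a diagonal, cut off the triangle at $c$. This removes one cell and releases the last fixed corner, if there is one.
- Otherwise, delete $c$ from its cell. This keeps all cells and all constraints.

The last two operations are bijections onto the corresponding dissections of a $(p+1)$-gon. ∎

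Setting $t=0$ gives the ballot recursion
$$b(p,f)=b(p,f+1)+b(p-1,(f-1)_+),\tag{2}$$
whose solution is the formula in Proposition 3.4. In particular, $b(p,f)$ is strictly decreasing for $0\le f\le p$. By the Kirkman–Cayley formula (Cayley, 1890), the coefficient of $t^k$ in $B_{p,0}$ is the number in Theorem 4.1.

### B.3 Proof of Proposition 3.4

Let $N(M,F)$ be the number of minimal I-MAPs that avoid $F$. The case $p=1$ is immediate, so let $p\ge2$.

First, *no minimal I-MAP carries two adjacent marks*. Two sources are d-separated by the empty set, and two sinks are d-separated by all other nodes. A node that is both a source and a sink is isolated. By (I1), these three observations rule out edges of $\Gamma^-$, edges of $\Gamma^+$, and, since $M$ is connected, edges $x^-x^+$.

Let $e\notin F$ be a mark of the node $y$. Let $F_e$ consist of the marks in $F$ that are not adjacent to $e$. These are marks of nodes other than $y$. We claim that
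$$N(M,F)\ \ge\ N(M,F\cup e)+N(M_e,F_e).\tag{3}$$
This has the form of the deletion recursion for independence polynomials (see Scott and Sokal, 2005).

To prove (3), take $H\in\mathcal G(M_e)$ that avoids $F_e$, and an order that produces it. Put $y$ first if $e=y^-$, and last if $e=y^+$. The resulting $G\in\mathcal G(M)$ carries $e$ and satisfies $G-y=H$.

If $G$ carried some $g\in F$, then $g$ would not be adjacent to $e$. So $g$ would lie in $F_e$ and be carried by $H$, which is impossible. Thus $H\mapsto G$ is an injection into the graphs that avoid $F$ and carry $e$. This proves (3).

We now use induction on $p$ and downward induction on $f=|F|$. The case $f=p$ is trivial. For $f<p$, there is an ear $e\notin F$ that is adjacent to a member of $F$ whenever $F\ne\emptyset$:

- If $F$ contains an ear, this holds because the ears are connected and number more than $f$.
- If $F$ contains no ear, it holds because every non-ear is adjacent to an ear.

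Then $M_e$ satisfies Assumptions 3.1 and $|F_e|\le(f-1)_+$. By (3), the induction hypotheses and (2),
$$N(M,F)\ge b(p,f+1)+b(p-1,(f-1)_+)=b(p,f).$$
Sharpness is shown in Step 2 below. ∎

### B.4 Proof of Theorem 3.2

The inequality is the case $f=0$ of Proposition 3.4. For the equality cases we may assume $p\ge2$.

**Step 1: signed paths attain the bound.** We use the polygon construction of Reading (2006). Draw a convex polygon with corners $0,\dots,p+1$ from left to right. Place the colliders on its lower boundary and all other nodes on its upper boundary.

For $S\subseteq V$, the *stops* of $S$ are $0$, $p+1$, the non-colliders in $S$, and the colliders outside $S$. Each stop $i\in V$ satisfies
$$[1,i-1]\perp[i+1,p]\mid S\cap\{i\}.\tag{4}$$

Join the stops from left to right. For $S=\emptyset$ this gives the lower boundary, and for $S=V$ it gives the upper boundary. Adding a node $m$ to $S$ moves the line upward across the triangle $(i,m,j)$, where $i<m<j$ are the nearest stops on either side of $m$. Every order therefore produces a triangulation.

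The set $T=S\cap[i,j]$ is determined by this triangle. It consists of the colliders strictly between $i$ and $j$ other than $m$, together with those of $i,j$ that are non-colliders in $V$.

Put $L=S\cap[1,i-1]$ and $R=S\cap[j+1,p]$. Applying (4) at $i$ and at $j$ gives $m\perp L\mid TR$ and $m\perp R\mid T$. By contraction and (I2), $\mathrm{pa}(m\mid S)=\mathrm{pa}(m\mid T)$.

So each family depends only on its triangle, and $G_\pi$ depends only on the triangulation. Hence $|\mathcal G(M)|\le\mathrm{Cat}_p$.

**Step 2: equality excludes short cycles of ears.** Assume $|\mathcal G(M)|=\mathrm{Cat}_p$. Suppose $N(M,F)=b(p,f)$, where $f=|F|<p$. Let $e\notin F$ be an ear, adjacent to $F$ if $F\neq\emptyset$. Then
$$b(p,f)\ge N(M,F\cup e)+b(p-1,|F_e|)\ge b(p,f+1)+b(p-1,(f-1)_+)=b(p,f).$$
It follows that $N(M,F\cup e)=b(p,f+1)$. By strict monotonicity, $e$ has at most one neighbor in $F$.

Starting from $F=\emptyset$, we obtain $N(M,F)=b(p,|F|)$ for every connected set $F$ of at most $p$ ears. Together with Step 1, this proves the sharpness in Proposition 3.4.

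There is no cycle of at most $p$ ears, since one of its vertices would have two neighbors in the connected set formed by the others.

Suppose there is a cycle of $p+1$ ears. Remove two consecutive vertices $e,e'$ and call the rest $F$. Then
$$N(M,F)=1,\qquad N(M,F\cup e)=N(M,F\cup e')=0.$$
The unique graph that avoids $F$ thus carries the adjacent marks $e$ and $e'$, which is impossible. So every cycle of ears has length at least $p+2$.

**Step 3: the set $Y=E^-\cap E^+$ has two elements.** By Step 2 and Lemma 3.3, the graphs $T^\pm=\Gamma^\pm[E^\pm]$ are trees. Call distinct $y,z\in Y$ *consecutive* if the path $P^-$ between them in $T^-$ has no inner node in $Y$.

For such a pair, let $P^+$ be the path between them in $T^+$. Common nodes of the two paths lie in $Y$, so the paths share only $y$ and $z$. With the edges $y^-y^+$ and $z^-z^+$, they give a cycle of $|P^-\cup P^+|+2$ ears. By Step 2, $P^-\cup P^+=V$, and therefore $Y\subseteq P^+$.

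Thus $P^+$ is the smallest subtree of $T^+$ that contains $Y$, and $y,z$ are its ends. So there is only one consecutive pair. Any two elements of $Y$ are linked by a chain of consecutive pairs, so $|Y|=2$.

**Step 4: the model is a signed path.** Put $S=V\setminus E^-$. Each $x\in S$ is a cut vertex of $\Gamma^+$, and each $x\notin S\cup Y$ is a cut vertex of $\Gamma^-$. By (I3), every $x\notin Y$ therefore has a partition of $V\setminus x$ into nonempty sets with
$$A_x\perp B_x\mid S\cap\{x\}.\tag{5}$$
Let $\Gamma_S$ join $i$ and $j$ when $i\not\perp j\mid S\setminus ij$. By (5), weak union and decomposition, it has no edge between $A_x$ and $B_x$.

We claim that $\Gamma_S$ is connected. Suppose it has no edge across a partition $V=A\sqcup B$ into nonempty sets. Let $k\in S$, say $k\in A$. For $i\in A\setminus k$ and $j\in B$, put $R=S\setminus ijk$. We have $j\perp i\mid Rk$, and also either $j\perp k\mid R$ or $j\perp k\mid Ri$. Contraction or intersection gives $j\perp i\mid R$.

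Edges at $k$ are the same in $\Gamma_S$ and $\Gamma_{S\setminus k}$. So $\Gamma_{S\setminus k}$ has no edge across the partition either. Repeating this argument disconnects $\Gamma_\emptyset=\Gamma^-$, a contradiction.

Every node outside $Y$ is thus a cut vertex of the connected graph $\Gamma_S$. A spanning tree has all its leaves in $Y$, so it is a Hamiltonian path. For an inner node $x$, the two sides of this path must be $A_x$ and $B_x$. By (5), $M$ is a signed path.

Finally, let $M$ come from a DAG with connected skeleton. Adjacent nodes are never d-separated. So $M$ is connected, and if it is a signed path, only consecutive nodes can be adjacent. Conversely, d-separation in an oriented path gives a signed path. ∎

### B.5 Proof of Theorem 4.1

Regard the centered variables $X_1,\dots,X_p$ as a basis of a Euclidean space $H$, with covariance as the inner product. Let $X_1^*,\dots,X_p^*$ be the dual basis, whose Gram matrix is $\Sigma^{-1}$.

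**Step 1: ears as vectors.** Represent $y^-$ by $X_y$ and $y^+$ by $X_y^*$. Two marks are adjacent in $\Lambda$ exactly when their vectors are not orthogonal. If $u$ represents a mark $e$ of $y$, then $M_e$ is the Gaussian model of the projections of the $X_x$, $x\ne y$, onto $u^\perp$. Call this basis $X'$.

Let $p\ge2$. The ear vectors span $H$. Indeed, the orthogonal complement of $\mathrm{span}\{X_x:x\in E^-\}$ is spanned by the $X_x^*$ with $x\notin E^-$, and these are ear vectors by Lemma 3.3. We obtain:

> $(**)$ For every subspace $0\ne W\subsetneq H$, some ear vector lies in neither $W$ nor $W^\perp$.

Otherwise, since the ears are connected in $\Lambda$, their vectors would all lie in $W$ or all lie in $W^\perp$, and they would not span $H$.

**Step 2: faces as orthogonal decompositions.** Let $(A_1,\dots,A_m)$ be an ordered partition of $V$, and put $S_j=A_1\cup\dots\cup A_j$. Call the partition *admissible* if, for each $j$, the conditional covariance of $X_{A_j}$ given $X_{S_{j-1}}$ is irreducible.

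Let $H_j$ be the span of the residuals of $X_{A_j}$ after regression on $X_{S_{j-1}}$. The unordered set $\{H_1,\dots,H_m\}$ is an orthogonal decomposition of $H$. Let $\mathcal D(X)$ be the set of decompositions that come from admissible partitions.

Write $\omega(S)=\log\det\Sigma_{S,S}$ and $z(S)=\sum_{i\in S}z_i$. We use the following standard facts about this submodular function and its polytope (Fujishige, 2005, Section 3.3; Mohammadi et al., 2018, Section 4).

- The equations $z(S_j)=\omega(S_j)$ define a nonempty face of $P_\Sigma$. It is the product of the polytopes of the conditional covariances above.
- The polytope of an irreducible $r\times r$ covariance matrix has dimension $r-1$.
- For $z\in P_\Sigma$, the sets with $z(S)=\omega(S)$ are closed under intersection.
- For $T\subseteq S$ and $A$ disjoint from $S$, we have $\omega(SA)-\omega(S)=\omega(TA)-\omega(T)$ exactly when $A\perp S\setminus T\mid T$.

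An admissible partition with $m$ blocks therefore gives a face of dimension $p-m$. The affine hull of this face determines the blocks.

The face also determines the decomposition. Suppose two admissible partitions give the same face, and let $z$ lie in it. Let a block $A$ have predecessor sets $S$ and $S'$ in the two partitions, and put $T=S\cap S'$. Then
$$\omega(SA)-\omega(S)=z(A)=\omega(TA)-\omega(T).$$
So the residuals of $X_A$ given $X_S$ equal those given $X_T$. The same holds for $S'$.

It therefore suffices to count the decompositions in $\mathcal D(X)$ with $p-k$ summands.

**Step 3: two ways to lift a decomposition.** Let $u$ represent an ear of $y$, and let $D'\in\mathcal D(X')$. Fix an admissible partition for $D'$. We construct two members of $\mathcal D(X)$.

*First lift.* Add the block $\{y\}$ at the front if $u=X_y$, and at the back if $u=X_y^*$. This gives the decomposition $D'\cup\{\mathbb Ru\}$.

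*Second lift.* Start from the partition of the first lift, and move $\{y\}$ toward the other end. Let $A$ be the next block in that direction, and let $S$ be the union of the blocks before both. If $y\perp A\mid S$, swap the two blocks. This changes no residual, so it preserves admissibility and the decomposition.

The block $\{y\}$ cannot reach the other end. If it did, $X_y$ and $X_y^*$ would be parallel, and $\Sigma$ would be reducible. So it stops next to a block $A$ with $y\not\perp A\mid S$. Merge these two blocks.

The new partition is admissible. Indeed, a split of $Ay$ into parts that are independent given $S$ cannot divide $A$, because $A$ would then split both given $S$ and given $Sy$. Nor can the parts be $\{y\}$ and $A$. The resulting decomposition is $D'$ with one summand $H_j$ replaced by $H_j\oplus\mathbb Ru$.

Both lifts are injective, since $D'$ consists of the nonzero intersections of the new summands with $u^\perp$. Their images are disjoint, since $\mathbb Ru$ is a summand only in the first. In both lifts, $u$ lies in a summand.

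**Step 4: the induction.** Let $F$ be a list of $f\le p$ nonzero vectors. A decomposition *avoids* $F$ if no vector of $F$ lies in one of its summands. Put
$$N(X,F)=\sum_{D\in\mathcal D(X)\text{ avoiding }F}t^{\,p-|D|}.$$
We claim that $N(X,F)\ge B_{p,f}$ coefficientwise. This is clear if $p=1$ or $f=p$. We again use induction on $p$ and downward induction on $f$.

Let $p\ge2$ and $f<p$. If $F$ is empty, choose any ear vector $u$. Otherwise, apply $(**)$ to $W=\mathrm{span}\,F$. This gives an ear vector $u$ that is parallel to no member of $F$ and is non-orthogonal to at least one.

Let $F_0$ list the members of $F$ that are orthogonal to $u$, so that $|F_0|\le(f-1)_+$. Let $F_1$ list the projections of all members of $F$ onto $u^\perp$. These projections are nonzero.

If $D'$ avoids $F_0$, its first lift avoids $F$. If $D'$ avoids $F_1$, its second lift avoids $F$, because a vector in a summand of that lift projects into a summand of $D'$. Neither lift avoids $u$. Therefore, coefficientwise,
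$$
\begin{aligned}
N(X,F)&\ge N(X,F\cup u)+N(X',F_0)+t\,N(X',F_1)\\
&\ge B_{p,f+1}+B_{p-1,(f-1)_+}+t\,B_{p-1,f}\\
&=B_{p,f}.
\end{aligned}
$$
Taking $F$ empty proves the theorem. The constant term counts the Gram–Schmidt bases up to order and signs, which proves the statement about them in Section 4. ∎

### B.6 Proof of Proposition 4.2

A *residual line* is the span of $X_j-\mathbb E[X_j\mid X_S]$ for some $j\notin S$. By (I1), it depends only on the family $(j,\mathrm{pa}(j\mid S))$. So it suffices to count residual lines.

We claim that, for any list of $f\le3$ nonzero vectors, at least $\binom{p+2-f}{3-f}$ residual lines are orthogonal to none of them. This is clear for $p=1$. For $p\ge2$ we use induction on $p$ and downward induction on $f$.

The ear vectors are pairwise non-parallel. Indeed, if $X_x$ were parallel to $X_y^*$, then $x=y$ and $\Sigma$ would be reducible. There are at least four ear vectors, so one of them, $u$, is parallel to no vector in the list.

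The residual lines of $X'$ are residual lines of $X$ that lie in $u^\perp$. Applying the claim to $X'$ and the projected list gives $\binom{p+1-f}{3-f}$ suitable lines orthogonal to $u$. For $f=3$ this is enough.

For $f\le2$, appending $u$ to the list gives $\binom{p+1-f}{2-f}$ suitable lines that are not orthogonal to $u$. Pascal's rule completes the induction.

The case $f=0$ is the stated bound. For a signed path, Step 1 of Appendix B.4 shows that each family is determined by one of the $\binom{p+2}{3}$ triangles. ∎

### B.7 Proof of Proposition 5.1

Let $y$ be a sink of $G_\pi$. Suppose $z$ comes directly after $y$ in $\pi$, and let $S$ be the set of predecessors of $y$. Since $y$ is not a parent of $z$, we have $y\perp z\mid S$. By (I2), swapping $y$ and $z$ leaves the graph unchanged.

We can therefore move $y$ to the end of the order. So its parents are $\mathrm{pa}(y\mid V\setminus y)$, and $G_\pi-y\in\mathcal G(M\setminus y)$.

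Two minimal I-MAPs with the same out-degrees have a common sink $y$, and $y$ has the same parents in both. Deleting $y$ leaves two members of $\mathcal G(M\setminus y)$ with the same out-degrees. These agree by induction, so the original graphs agree.

There are $\binom{m+p}{p}$ vectors in $\mathbb Z_{\ge0}^p$ with sum at most $m$, which gives the first bound. Summing $e^{-\gamma\sum_i d_i}$ over all $d\in\mathbb Z_{\ge0}^p$ gives the second. ∎
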